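# HANDING BACK CONTROL: HOW DEMONSTRATIONS REPLACE DEPLOYMENTS IN IMITATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case exchange rate among three resources in imitation learning: $n$ expert demonstrations, $N$ learner episodes whose states the expert labels afterward, and $K$ deployments, during each of which the learner's policy is frozen. For classes of $B$ stochastic policies containing the expert, with unrestricted horizon, the minimax expected squared trajectory Hellinger loss has order

$$\min\left\{1,\ \frac{K(B^{1/K}-1)}{N},\ \frac{\log B}{n\,[1+K\log(1+N/(nK))]}\right\}.$$

In the last term, demonstrations and deployments multiply. We attain this term with a history-dependent rule that follows its newest policy only until that policy outruns the previous deployment, and then hands control back. The same term is attainable for an expert outside the class, up to a constant multiple of the best approximation error. Version-space mixing and plurality voting can miss the entire gain. The results are statistical: the learners enumerate the class.

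## 1 INTRODUCTION

An imitation learner can collect expert demonstrations once, or it can repeatedly deploy a policy and have its states labeled. Every new deployment must wait for labeling and retraining. How many deployments are needed, and how many can a set of demonstrations save?

DAgger (Ross et al., 2011) and on-policy distillation (Agarwal et al., 2024) alternate between data collection and retraining. For a class of $B$ policies containing the expert, two endpoints are understood. With $n$ demonstrations alone, the optimal squared Hellinger loss has order $\log B/n$ (Foster et al., 2024a). With $N$ labeled episodes and a new deployment before each, it has order $\log B/N$ (Lee et al., 2026). Anonymous (2026) combines both sources for deterministic classes and obtains $\log B/(n+N)$, again redeploying after every episode. In these results the two kinds of data are interchangeable.

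Anonymous (2026) also identifies why freezing matters: a policy that fails may receive no useful labels for the rest of its episode. That paper measures the effect on Bayesian mixtures whose weights are fixed for at most one episode. We ask what it costs every learner when a policy must stay fixed for many episodes.

The two kinds of data then play different roles. Demonstrations give a policy that follows most expert trajectories to the end with small but controlled probability. Each deployment can multiply those probabilities by a constant, on nearly all trajectories at once. The demonstrations therefore determine how many multiplications are required.

For example, take $N\asymp\log B/\varepsilon$, $K=\lceil\sqrt{\log B}\rceil$ and $n\asymp\sqrt{\log B}/\varepsilon$. The minimax loss is $\Theta(\varepsilon)$. With the demonstrations alone it has order $\min\{1,\varepsilon\sqrt{\log B}\}$. With the deployments alone it has order $\min\{1,\varepsilon e^{\sqrt{\log B}}/\sqrt{\log B}\}$.

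We make three contributions.

1. **The minimax law.** For finite stochastic classes containing the expert, we give upper and lower bounds that match up to universal constants for all $B,n,K,N$, in the worst case over horizons (Theorem 1). For two actions and a given horizon, we also determine the number of deployments needed at a sufficiently large episode budget (Corollary 2).

2. **A deployment rule that extends coverage.** Handback reduces imitation to supervised fitting in a number of rounds logarithmic in the initial coverage ratio (Proposition 3). With a suitable estimator, it tolerates an arbitrary expert at a constant approximation factor (Theorems 4 and 5).

3. **A separation from version-space rules.** When $(K+1)\log(8N)$ is below roughly half of $\log B$, per-step mixing, per-episode sampling and plurality voting can all remain at the offline rate (Proposition 7).

## 2 PROBLEM SETUP

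We consider a Markov decision process (MDP) with horizon $H$, countably many states and finitely many actions. The history before action $h$ is $\xi_h=(s_1,a_1,\dots,s_h)$. A policy maps histories to action distributions. Along a trajectory, write

$$\pi_h=\prod_{i\le h}\pi(a_i\mid\xi_i),\qquad \pi_0=1.$$

Let $P^\pi$ be the trajectory law and $\mathbb E_\pi$ its expectation. Drawing one policy at the start of each episode again defines a policy, whose prefix probabilities are the corresponding averages. At histories it cannot reach, we let such a mixture act uniformly.

The learner knows a class $\Pi$ of at most $B\ge2$ policies. It first sees $n$ independent trajectories of the expert $\pi^\star$. It then runs at most $N$ episodes in at most $K$ *deployments*, where $1\le K\le N$. A deployment runs one fixed policy for consecutive episodes. After each episode, the learner receives conditionally independent labels $a'_h\sim\pi^\star(\cdot\mid\xi_h)$ at all visited histories. It may use these labels to decide when to end a deployment. Rewards are never observed.

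The learner finally outputs a policy $\widehat\pi$, with loss

$$\Delta(\widehat\pi)=\mathsf h^2(P^{\pi^\star},P^{\widehat\pi}),\qquad \mathsf h^2(P,Q)=1-\textstyle\sum\sqrt{PQ}.$$

Let $\mathcal R(B,n,K,N)$ be the supremum, over horizons, MDPs and classes, of $\inf_{\rm learner}\max_{\pi^\star\in\Pi}\mathbb E\Delta(\widehat\pi)$. Our learners do not use the transition kernels. Our lower bounds hold even if those kernels are known.

Following Chen et al. (2025), define the *coverage profile*

$$\mathrm{Cov}_\Lambda(p\|q)=P^p(p_H>\Lambda q_H).$$

We also use the accumulated local discrepancy, clipped at one:

$$D_h^{p,q}=\min\Big\{1,\sum_{i\le h}\mathsf h^2\big(p(\cdot\mid\xi_i),q(\cdot\mid\xi_i)\big)\Big\}.$$

A superscript $\star$ stands for $\pi^\star$. Logarithms are natural unless marked. The constants $c$ and $C$, and those hidden in asymptotic notation, are universal.

## 3 WHAT IS A DEPLOYMENT WORTH?

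**Theorem 1 (Demonstration–deployment law).** *For all integers $B\ge2$, $n\ge0$ and $1\le K\le N$,*

$$\mathcal R(B,n,K,N)=\Theta\left(\min\left\{1,\ \frac{K(B^{1/K}-1)}{N},\ \frac{\log B}{n\,[1+K\log(1+N/(nK))]}\right\}\right),$$

*where the last term is omitted if $n=0$. The lower bound holds with two actions and deterministic Markov policies at every horizon $H\ge\lfloor\log_2B\rfloor$. For deterministic classes and total returns in $[0,1]$, the minimax expected return gap has the same order.*

Up to constants, the last term governs while the loss exceeds $1/n$. In that range, a deployment of $m=N/K$ episodes is worth

$$n\log(1+m/n)$$

demonstrations. Labeled episodes are thus as useful as demonstrations until the batch is as large as the demonstration set. Beyond that size, their value grows only logarithmically. Once the loss is below $1/n$, the demonstrations can miss the remaining error altogether, and the middle term governs.

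Setting $K=N$ recovers the additive rate $\min\{1,\log B/(n+N)\}$. A short horizon gives another way to save deployments, which the next statement includes.

**Corollary 2 (Number of deployments).** *There are constants $\varepsilon_0,\lambda_0>0$ with the following property. Fix two actions, a horizon $H$, $n\ge0$, $0<\varepsilon\le\varepsilon_0$, $\lambda\ge\lambda_0$ and $N=\lceil\lambda\log B/\varepsilon\rceil$. Over classes of at most $B$ policies containing the expert, the least $K\ge1$ that permits worst-case expected loss at most $\varepsilon$ is*

$$\Theta\left(1+\frac1{\log\lambda}\min\Big\{H,\ \frac{\log B}{1+n\varepsilon}\Big\}\right).$$

Sections 4 and 5 supply the upper bounds. Appendix E proves the lower bounds and completes both statements.

## 4 EXTENDING COVERAGE BY HANDING BACK CONTROL

Suppose a deployment $q$ can follow an expert trajectory to its end, but only rarely. A policy $\pi$ fitted to labels on $q$'s episodes is reliable on the prefixes that $q$ visits often. Further along, $\pi$ may be confidently wrong, so deploying it can lose the suffix that $q$ already covered. The ratio $\pi_h/q_h$ tells the learner where the evidence for $\pi$ runs out, and computing it requires no labels.

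Fix $L\ge4$. The policy $\mathrm{HB}(\pi,q)$ flips a fair coin at the start of each episode.

- On heads, it follows $q$.
- On tails, it follows $\pi$ up to and including the first step at which $\pi_h>Lq_h$. It then uses $q$'s conditional action probabilities for the remaining steps.

**The HANDBACK algorithm.** Start from a policy $q^1$. For $k=1,\dots,K$:

1. Deploy $q^k$ for $m=\lfloor N/K\rfloor$ episodes.
2. Fit $\pi^k\in\Pi$ to the data collected so far.
3. Set $q^{k+1}=\mathrm{HB}(\pi^k,q^k)$.

Output $\pi^k$ for a uniformly random $k\in\{J+1,\dots,K\}$, where $J=\lfloor K/2\rfloor$. Put

$$\Lambda=2L(L/2)^J,\qquad\text{so that}\quad \Lambda\ge8\quad\text{and}\quad\log\Lambda\ge\tfrac14K\log L. \tag{1}$$

### 4.1 A reduction to supervised fitting

Let $\omega(\xi_h)$ be the product of the initial and transition probabilities along a history. The discrepancy between $p$ and $\pi$ that is visible from $q$ is

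$$\Gamma_q(p,\pi)=\sum_{h=1}^H\sum_{\xi_h}\omega(\xi_h)\min\{p_{h-1},\pi_{h-1},Lq_{h-1}\}\,\big(D^{p,\pi}_h-D^{p,\pi}_{h-1}\big).$$

It is at most $L\,\mathbb E_qD_H^{p,\pi}$. For $p=\pi^\star$, this is $L$ times a supervised error on the deployment's own distribution.

**Proposition 3 (Handback reduction).** *For any policies $p,q^1,\pi^1,\dots,\pi^K$, with $q^{k+1}=\mathrm{HB}(\pi^k,q^k)$,*

$$\frac1{K-J}\sum_{k>J}\mathsf h^2(P^p,P^{\pi^k})\le12\,\mathrm{Cov}_\Lambda(p\|q^1)+\frac{12000}{K}\sum_{k=1}^K\Gamma_{q^k}(p,\pi^k).$$

The coverage threshold grows exponentially with $K$, while fitting errors enter only through their average. The proof treats each trajectory's coverage deficit as a queue. An accurate fit removes one unit from the queue, and an inaccurate fit adds at most one.

### 4.2 Experts outside the class

Labels collected after a failure can mislead a learner whose class imitates the expert only along the expert's own trajectories. Appendix C therefore fits $\pi^k$ by comparing pairs of candidates on prefixes that both would visit.

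**Theorem 4 (Learning from an initial policy).** *Let the expert and $q^1$ be arbitrary, and let $L\ge4$. With the estimator of Appendix C.2, HANDBACK returns $\widehat\pi\in\Pi$ such that, for every $p\in\Pi$,*

$$\mathbb E\Delta(\widehat\pi)\le C\left[\Delta(p)+\mathrm{Cov}_\Lambda(p\|q^1)+\frac{L\log B}{N}\right].$$

Thus an initial policy that covers $p$ with ratio $R$ needs only $O(1+\log R)$ deployments at $L=4$. Demonstrations provide an initial policy whose expected coverage profile is $O(\Delta(p)+\log B/(n\log\Lambda))$. Since $\log\Lambda$ is proportional to $K$, the product $nK$ appears.

**Theorem 5 (Learning from demonstrations).** *For an arbitrary expert and $n\ge1$, there is a learner with*

$$\mathbb E\Delta(\widehat\pi)\le C\min_{p\in\Pi}\Delta(p)+\frac{C\log B}{n\,[1+K\log(1+N/(nK))]}.$$

The proofs of Proposition 3 and Theorems 4 and 5 are in Appendix C.

## 5 WHEN DEMONSTRATIONS CANNOT HELP

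Starting HANDBACK from the uniform mixture of $\Pi$ gives a bound of the form $B^{O(1/K)}\log B/N$. The exact exponent needs a different argument. Here we weight each candidate by the square root of its label likelihood, as Lee et al. (2026) do. We freeze these weights for $\lfloor N/K\rfloor$ episodes at a time and draw a fresh candidate for each episode. The output is a candidate of maximum final likelihood.

**Theorem 6 (Exact exponent).** *If $\pi^\star\in\Pi$, this learner satisfies $\mathbb E\Delta(\widehat\pi)\le CK(B^{1/K}-1)/N$.*

Among any two inaccurate candidates, at least one is exposed by the other's episodes. When inaccurate candidates hold most of the weight, one batch therefore shrinks their total likelihood by a factor proportional to its size. Appendix D also accounts for the rounds in which they do not.

## 6 CONSEQUENCES FOR VERSION-SPACE RULES

For a deterministic class, the *version space* consists of the candidates consistent with all labels. Per-step mixing, per-episode sampling and plurality voting over this set are the three deterministic-class rules compared by Anonymous (2026). None of them attains Theorem 1.

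**Proposition 7 (Version-space rules can gain nothing).** *Let $n\ge1$ and $(8N)^{K+1}\le\sqrt B/4$. There is an instance with at most $B$ deterministic policies, including the expert, with the following property. If each deployment applies one of these three rules to the current version space, then every iterate, including the final one, has expected return gap at least $c\min\{1,\log B/n\}$.*

For large $B$, take $n=\lceil\log B\rceil$, $N=nK$, and $K$ a small constant times $\log B/\log\log B$. The three rules then have a constant gap, whereas the optimal gap is $O(\log\log B/\log B)$. Appendix E.3 gives the construction.

## 7 CONCLUSION

When policies stay frozen for many episodes, demonstrations and labeled rollouts are no longer interchangeable. Demonstrations supply coverage, and deployments amplify it. For finite classes containing the expert, this mechanism gives the minimax rate at every budget.

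Three questions remain. We prove the exact $B^{1/K}$ term only when the class contains the expert. At short horizons, we determine the number of deployments but not the loss up to constants. Finally, HANDBACK deploys history-dependent policies, and its estimator enumerates pairs of candidates. We do not know whether Markov deployments or an efficient estimator can attain the same law.

## A PROTOCOL DISTINCTIONS AND RELATED WORK

Table 1 lists the closest guarantees. Write $\mathrm{OPT}=\min_{p\in\Pi}\Delta(p)$.

| Result | Expert | Data | Deployments | Order of loss |
|---|---|---|---|---|
| Foster et al. (2024a) | In class | Demonstrations | None | $\log B/n$ |
| Rohatgi et al. (2025) | Arbitrary | Demonstrations | None | $\mathrm{OPT}+\log B/n$ |
| Li & Zhang (2025) | Deterministic, in class | Labels | $N$ | $\log B/N$ |
| Anonymous (2026) | In a deterministic class | Both | $N$ | $\log B/(n+N)$ |
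| Lee et al. (2026) | In class | Sampled labels | $N$ | $\log B/N$ |
| Liu et al. (2026) | Arbitrary | Full action distributions | $N$ | $\mathrm{OPT}+\log B/N$ |
| Theorem 1 | In class | Demonstrations, sampled labels | Any $K$ | Minimax law |
| Theorem 5 | Arbitrary | Demonstrations, sampled labels | Any $K$ | OPT plus the law's last term |

Table 1: Guarantees with clean labels on whole trajectories, omitting confidence terms.

Forward training (Ross & Bagnell, 2010) uses one deployment per time step. Huang et al. (2022) study deployment limits in reinforcement learning. Yao et al. (2026) analyze one round of distillation under prefix shift. We know of no earlier law combining demonstrations with a limited number of labeled deployments.

Several ingredients have precedents.

- The $1/\log\Lambda$ improvement in offline coverage is due to Chen et al. (2025). We obtain a misspecified version using the update of Orseau et al. (2017).
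- Liu et al. (2026) compare candidates antisymmetrically, weighting clipped loss increments by shared prefix probabilities. Our $\Gamma$ adapts this idea to a third, deployed policy. Their estimator uses the expert's probabilities, whereas ours uses sampled labels.
- The statistic in Lemma 9 is that of Suresh (2021), in the tradition of Baraud et al. (2017).
- Lemma 8 is a stopped form of Lemma 11 of Anonymous (2026); see also Foster et al. (2024b).
- Inequality (8) combines versions of Theorem 3 of Lee et al. (2026) and Lemma B.8 of Liu et al. (2026).
- The lower bounds use standard combination locks, the missing-mass argument of Rajaraman et al. (2020), and the Bernoulli construction of Anonymous (2026).

We prove every form that we use.

## B TWO COMPARISON LEMMAS

Let $\mathcal F_h$ be generated by $\xi_{h+1}$ for $h<H$, and let $\mathcal F_H$ be generated by the trajectory. A process is *predictable* if its value at step $h$ is a function of $\xi_h$. A policy $p$ reaches $\xi_h$ with probability $\omega(\xi_h)p_{h-1}$.

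For a stopping time $\sigma\le H$ and any of the processes $D$,

$$D_\sigma=\sum_h\mathbf 1\{h\le\sigma\}(D_h-D_{h-1})$$

is a sum of nonnegative predictable terms. We can therefore change measure term by term using prefix probabilities.

**Lemma 8 (Stopped comparison).** *For policies $p,q$ and a stopping time $\sigma\le H$,*

$$P^p(q_\sigma<p_\sigma/4)\le48\,\mathbb E_pD^{p,q}_\sigma,\qquad \tfrac16\mathsf h^2(P^p,P^q)\le\mathbb E_pD_H^{p,q}\le10\,\mathsf h^2(P^p,P^q).$$

*Proof.* Work under $P^p$. Let $d_h$ be the local squared Hellinger distance, $U_h=\sum_{i\le h}d_i$, and $Z_h=\sqrt{q_h/p_h}$. The factor $z=\sqrt{q(a_h\mid\xi_h)/p(a_h\mid\xi_h)}$ has conditional mean $1-d_h$ and conditional second moment at most one. Hence $Z$ and $Z^2$ are supermartingales, and for every stopping time $\sigma$,

$$P^p(Z_\sigma<\tfrac12)\le4\,\mathbb E(1-Z_\sigma)^2\le8(1-\mathbb EZ_\sigma). \tag{2}$$

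Put $f(y)=(2-y)_+^2$. For $0\le y\le2$,

$$\mathbb E[f(yz)\mid\xi_h]\le4-4y(1-d_h)+y^2\le f(y)+8d_h.$$

For $y>2$, the same final bound follows from $f(yz)\le f(2z)$. Thus $f(Z_h)-8U_h$ is a supermartingale.

Since $U$ is predictable, $\kappa=\max\{0\le h\le H:U_h\le1\}$ is a stopping time. Stopping at $\sigma\wedge\kappa$ and using $0\le f\le4$ gives

$$\mathbb Ef(Z_\sigma)\le1+8\,\mathbb ED_\sigma+4P^p(U_\sigma>1)\le1+12\,\mathbb ED_\sigma.$$

Because $f(y)\ge1+2(1-y)$, we obtain $1-\mathbb EZ_\sigma\le6\,\mathbb ED_\sigma$. With (2), this proves the first claim. Taking $\sigma=H$ gives $\mathsf h^2\le6\,\mathbb ED_H$.

For the reverse bound, let $A=\{\min_hZ_h<1/2\}$. Apply (2) at the first crossing time, capped at $H$. Since $\mathbb EZ_\sigma\ge\mathbb EZ_H$, this gives $P^p(A)\le8\mathsf h^2$. Also,

$$\mathsf h^2=\mathbb E\sum_hZ_{h-1}d_h\ge\tfrac12\mathbb E[U_H\mathbf 1_{A^c}].$$

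Adding the contributions of $A$ and $A^c$ gives $\mathbb ED_H\le10\mathsf h^2$. ∎

**Lemma 9 (Robust test).** *For distributions $P,Q,R$ on a countable set, let $S=(P-Q)/(P+Q)$, with $0/0=0$. Put $a=\mathsf h^2(P,Q)$ and $e=\mathsf h^2(P,R)$. Then*

$$\mathbb E_RS\ge a/2-10e,\qquad \mathbb E_RS^2\le8a+4e.$$

*Proof.* Let $V=\sum(P-Q)^2/(P+Q)$, so that $2a\le V\le4a$. We have $\mathbb E_PS=V/2$ and $\mathbb E_PS^2\le V$. The second claim follows from $R\le2P+2(\sqrt R-\sqrt P)^2$.

For the first, write $R-P=2\sqrt P(\sqrt R-\sqrt P)+(\sqrt R-\sqrt P)^2$. Cauchy–Schwarz and $|S|\le1$ give

$$|\mathbb E_RS-\mathbb E_PS|\le2\sqrt{2Ve}+2e\le V/4+10e. \qquad ∎$$

## C PROOFS FOR HANDBACK

### C.1 The coverage queue

*Proof of Proposition 3.* All probabilities in this proof are under $P^p$. First consider one update $q^+=\mathrm{HB}(\pi,q)$, and write $\Gamma=\Gamma_q(p,\pi)$. With $\inf\emptyset=\infty$, define

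$$\rho=\inf\{h\le H:\pi_h<p_h/4\},\qquad \nu=\inf\{h\le H:Lq_h<p_h/4\}.$$

Let $\sigma=\rho\wedge\nu\wedge H$ and $E=\{\rho\le\nu\wedge H\}$. For $h\le\sigma$, the minimum in the definition of $\Gamma$ is at least $p_{h-1}/4$. Lemma 8 therefore gives

$$\mathbb E_pD_\sigma^{p,\pi}\le4\Gamma,\qquad P^p(E)\le192\Gamma. \tag{3}$$

*Loss in one round.* The ratio $q_h/p_h$ is a nonnegative supermartingale. On $\{\nu\le H\}$ it is below $1/(4L)$ at time $\nu$. It then ends below $1/(2L)$ with conditional probability at least one half. Hence

$$P^p(\nu\le H)\le2\,\mathrm{Cov}_{2L}(p\|q).$$

Since $D_H\le D_\sigma+\mathbf 1_E+\mathbf 1\{\nu\le H\}$, Lemma 8 and (3) yield

$$\mathsf h^2(P^p,P^\pi)\le1176\,\Gamma+12\,\mathrm{Cov}_{2L}(p\|q). \tag{4}$$

*Progress in one round.* The heads branch ensures $q_H^+\ge q_H/2$ on every trajectory.

If $\pi_h>Lq_h$ at some step, the tails branch multiplies its prefix probability at the first such step by the same suffix probabilities as $q$. Thus $q_H^+\ge Lq_H/2$.

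Otherwise $\pi_h\le Lq_h$ throughout, which implies $\rho\le\nu$. Outside $E$ we must then have $\rho=\infty$, and so $q_H^+\ge\pi_H/2\ge p_H/8$. As $L\ge4$, both cases give

$$q_H^+\ge\min\{Lq_H/2,\ p_H/(2L)\}\qquad\text{outside }E. \tag{5}$$

*Combining rounds.* Fix a trajectory, and let $E_k$ be the event $E$ for round $k$. Let $Y_k$ be the least integer $j\ge0$ with $p_H\le2L(L/2)^jq_H^k$, or infinity if there is none. Then

$$P^p(Y_k>0)=\mathrm{Cov}_{2L}(p\|q^k),\qquad P^p(Y_1>J)=\mathrm{Cov}_\Lambda(p\|q^1).$$

We always have $Y_{k+1}\le Y_k+1$. Outside $E_k$, (5) gives $Y_{k+1}\le(Y_k-1)_+$.

Suppose $Y_1\le J$. Then $Y_k\le\widetilde Y_k$, where $\widetilde Y_1=J$ and $\widetilde Y_{k+1}$ equals $\widetilde Y_k+1$ on $E_k$ and $(\widetilde Y_k-1)_+$ otherwise. Summing

$$\widetilde Y_{k+1}-\widetilde Y_k\le2\cdot\mathbf 1_{E_k}-\mathbf 1\{\widetilde Y_k>0\}$$

shows that at most $J+2\sum_k\mathbf 1_{E_k}$ indices $k\le K$ have $\widetilde Y_k>0$. The first $J$ indices are all among them. Consequently,

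$$\sum_{k=J+1}^K\mathbf 1\{Y_k>0\}\le(K-J)\mathbf 1\{Y_1>J\}+2\sum_{k=1}^K\mathbf 1_{E_k}.$$

Take expectations, apply (3) and (4), and use $K-J\ge K/2$. The coefficient of $\sum_k\Gamma_{q^k}(p,\pi^k)$ is at most $2(1176+12\cdot384)/K<12000/K$. ∎

### C.2 Comparing candidates on shared prefixes

Consider a labeled episode from a policy $q$, and two candidates $p,\pi$. Define

$$W_h=\min\{p_h/q_h,\ \pi_h/q_h,\ L\}\quad(0\le h<H),\qquad W_H=0.$$

This is a supermartingale under $q$. Its drift

$$\alpha_h=W_{h-1}-\mathbb E_q[W_h\mid\xi_h]\ge0$$

is predictable and can be computed from the three policies' action probabilities. Let $\mathcal L_h^p=\prod_{i\le h}p(a_i'\mid\xi_i)$ be the label likelihood. The comparison statistic is

$$T(p,\pi)=\sum_{h=1}^H\alpha_hS_h,\qquad S_h=\frac{\mathcal L_h^p-\mathcal L_h^\pi}{\mathcal L_h^p+\mathcal L_h^\pi},$$

with $0/0=0$. It satisfies $T(p,\pi)=-T(\pi,p)$.

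**Lemma 10 (Moments of a comparison).** *For an arbitrary expert, with $\Gamma=\Gamma_q(p,\pi)$,*

$$\mathbb ET\ge\Gamma/4-100\Delta(p),\qquad \mathbb ET^2\le32L\,(\Gamma+5\Delta(p)).$$

*Proof.* For a bounded predictable process $v$ with $v_0=0$, summation by parts gives

$$\mathbb E_q\sum_h\alpha_hv_h=\mathbb E_q\sum_hW_{h-1}(v_h-v_{h-1}). \tag{6}$$

For $v=D^{p,\pi}$, this equals $\Gamma$. For $v=D^{p,\star}$, it is at most $\mathbb E_pD_H^{p,\star}\le10\Delta(p)$, because $q_{h-1}W_{h-1}\le p_{h-1}$.

Condition on the trajectory $\tau$. The first $h$ labels then have a product law. The squared Hellinger distance between two such laws is $1-\prod_{i\le h}(1-d_i)$, which lies in $[D_h/2,D_h]$. Lemma 9 gives

$$\mathbb E[S_h\mid\tau]\ge\tfrac14D_h^{p,\pi}-10D_h^{p,\star},\qquad \mathbb E[S_h^2\mid\tau]\le v_h^2:=8D_h^{p,\pi}+4D_h^{p,\star}.$$

The bound on $\mathbb ET$ follows from (6).

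Minkowski's inequality gives $\mathbb ET^2\le\mathbb EA^2$, where $A=\sum_h\alpha_hv_h$ is bounded. Put $M_h=\max_{i\le h}\mathbb E[A\mid\xi_i]$ and $M_0=0$. This process is predictable and nondecreasing, so (6) and Doob's inequality give

$$\mathbb E\sum_h\alpha_hM_h^2\le L\,\mathbb EM_H^2\le4L\,\mathbb EA^2.$$

Therefore

$$\mathbb EA^2=\mathbb E\sum_h\alpha_hv_h\,\mathbb E[A\mid\xi_h]\le\Big(\mathbb E\sum_h\alpha_hv_h^2\Big)^{1/2}\big(4L\,\mathbb EA^2\big)^{1/2}.$$

It follows that $\mathbb ET^2\le4L\,\mathbb E\sum_h\alpha_hv_h^2\le4L(8\Gamma+40\Delta(p))$. ∎

**The estimator.** Number the $Km$ episodes consecutively. Let $T_t$ be the statistic from episode $t$, computed with the policy deployed in that episode. Write $[x]$ for $x$ clipped to $[-1/2,1/2]$, and set $\eta=1/(256L)$. Starting from uniform weights, update

$$w_{t+1}(p)=w_t(p)\Big(1+\sum_\pi w_t(\pi)\,[\eta T_t(p,\pi)]\Big).$$

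The weights stay positive, and antisymmetry preserves their sum. These updates can be computed after the batch ends. Choose an episode $t$ uniformly from batch $k$ and draw $\pi^k\sim w_t$.

*Proof of Theorem 4.* The inequality $\log(1+[x])\ge x-x^2$ holds for every real $x$. By concavity of the logarithm and Lemma 10, for an episode $t$ in batch $k$,

$$\mathbb E\Big[\log\frac{w_{t+1}(p)}{w_t(p)}\,\Big|\,\text{past}\Big]\ge\eta\Big(\frac18\sum_\pi w_t(\pi)\Gamma_{q^k}(p,\pi)-101\Delta(p)\Big).$$

The logarithms telescope to at most $\log B$. Hence

$$\frac1K\sum_k\mathbb E\,\Gamma_{q^k}(p,\pi^k)\le\frac{2048L\log B}{Km}+808\Delta(p).$$

Now use $Km\ge N/2$, Proposition 3, and $\Delta(\widehat\pi)\le2\Delta(p)+2\mathsf h^2(P^p,P^{\widehat\pi})$. ∎

### C.3 Coverage from demonstrations

Start with uniform weights $u_1$, and let $r^i$ be the per-episode mixture with weights $u_i$. On demonstration $i$, update

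$$u_{i+1}(\pi)=u_i(\pi)\,\frac{1+\pi_H/r_H^i}{2}.$$

Here $0/0=1$. The weights stay positive and normalized. Return $r=r^i$ for a uniformly random $i\le n$.

**Lemma 11 (Initial coverage).** *For an arbitrary expert, every $p\in\Pi$ and every $\Lambda\ge8$,*

$$\mathbb E\,\mathsf h^2(P^p,P^r)\le\frac{2\log B}n+20\Delta(p),\qquad \mathbb E\,\mathrm{Cov}_\Lambda(p\|r)\le\frac{10\log B}{n\log\Lambda}+53\Delta(p).$$

*Proof.* Let $x_i=p_H/r_H^i$ on demonstration $i$. Telescoping gives $\sum_i\log((1+x_i)/2)\le\log B$.

For $x\ge0$, put $S=(x-1)/(x+1)$. Then $\log((1+x)/2)=-\log(1-S)\ge S$. If $x>\Lambda\ge8$, the difference between the two sides is at least $\log((1+\Lambda)/2)-1\ge\frac15\log\Lambda$.

Apply Lemma 9 conditionally to $P^p$, $P^{r^i}$ and $P^{\pi^\star}$, and average over $i$:

$$\tfrac12\mathbb E\,\mathsf h^2(P^p,P^r)+\tfrac15\log\Lambda\cdot\mathbb E\,P^{\pi^\star}(p_H>\Lambda r_H)\le\frac{\log B}n+10\Delta(p).$$

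Both claims follow, using $P^p(A)\le2P^{\pi^\star}(A)+4\Delta(p)$ for every event $A$. ∎

*Proof of Theorem 5.* Let $p$ minimize $\Delta$ over $\Pi$, and put $y=N/(nK)$. If $K\log(1+y)\le1$, output $r$ and use the first bound of Lemma 11.

Otherwise run HANDBACK from $q^1=r$ with $L=\max\{4,\sqrt y\}$. Theorem 4, Lemma 11 and (1) give

$$\mathbb E\Delta(\widehat\pi)\le C\Delta(p)+\frac{C\log B}{nK}\Big(\frac1{\log L}+\frac Ly\Big).$$

We have $\log(1+y)\le3\log L$ and $L\log(1+y)\le4y$. The last factor is therefore at most $7/\log(1+y)$. ∎

## D PROOF OF THE EXACT EXPONENT

Assume $\pi^\star\in\Pi$, and let $m=\lfloor N/K\rfloor$. Define

$$g(p,\pi)=\mathbb E_pD_H^{\star,\pi},\qquad g_\star(\pi)=g(\pi^\star,\pi).$$

Lemma 8 gives $\Delta(\pi)\le6g_\star(\pi)$.

Let $u_k(\pi)$ be the square root of the label likelihood ratio of $\pi$ to $\pi^\star$ after $k$ batches, with $u_0=1$. Batch $k$ deploys the per-episode mixture with weights $w\propto u_{k-1}$. These weights are computable because the expert's likelihood cancels.

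Put $g_k(\pi)=\sum_pw(p)g(p,\pi)$. Given its trajectory, one episode multiplies $u(\pi)$ by a factor with mean $\prod_h(1-d_h)\le1-D_H^{\star,\pi}/2$. Hence

$$\mathbb E[u_k(\pi)\mid\text{past}]\le u_{k-1}(\pi)\,e^{-mg_k(\pi)/2}. \tag{7}$$

For $t>0$, let $F_k(t)=\sum_{\pi:g_\star(\pi)\ge t}u_k(\pi)$. This is a supermartingale starting at no more than $B$. Since $u_K(\pi^\star)=1$, the event $g_\star(\widehat\pi)\ge t$ implies $F_K(t)\ge1$.

### D.1 Evidence from another candidate's episodes

For all $p,\pi$, we claim that

$$g_\star(\pi)\le196\,g(p,\pi)+48\min\{4g(\pi,p),\ g_\star(p)\}. \tag{8}$$

Let $\sigma$ be the first step with $\min\{p_h,\pi_h\}<\pi_h^\star/4$, capped at $H$. Put $X=\mathbb E_{\pi^\star}D_\sigma^{\star,\pi}$ and $X'=\mathbb E_{\pi^\star}D_\sigma^{\star,p}$. Changing measure gives $X\le4g(p,\pi)$ and $X'\le\min\{4g(\pi,p),g_\star(p)\}$. Lemma 8 gives $P^{\pi^\star}(\sigma<H)\le48(X+X')$. Thus $g_\star(\pi)\le49X+48X'$, which proves (8).

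Fix $t>0$ and $z\ge0$, and let $A=\{\pi:g_\star(\pi)\ge t,\ g_k(\pi)\le z\}$. By (8), all $p,\pi\in A$ satisfy $g(p,\pi)+g(\pi,p)\ge t/196$. Symmetrizing gives

$$z\,w(A)\ge\sum_{p,\pi\in A}w(p)w(\pi)g(p,\pi)\ge\frac{t\,w(A)^2}{392},\qquad\text{so}\qquad w(A)\le\frac{392z}t. \tag{9}$$

### D.2 Two potentials

Set $x=mt/3136$. Call round $k$ *heavy* if $w\{g_\star\ge t\}\ge1/2$, and *light* otherwise. The type of a round is determined before its batch is collected.

In a heavy round, draw $\pi$ from $w$ conditioned on $g_\star(\pi)\ge t$. By (9), $g_k(\pi)$ stochastically dominates a uniform variable on $[0,t/784]$. Equation (7) then gives

$$\mathbb E[F_k(t)\mid\text{past}]\le F_{k-1}(t)\,\frac{1-e^{-2x}}{2x}\le\frac{F_{k-1}(t)}{1+x}.$$

In a light round, consider $\pi$ with $g_\star(\pi)\ge96t$. By (8), $g(p,\pi)\ge48t/196$ whenever $g_\star(p)<t$. Thus $g_k(\pi)\ge t/9$, and

$$\mathbb E[F_k(96t)\mid\text{past}]\le e^{-4x}F_{k-1}(96t).$$

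Let $s$ be the number of light rounds, and put $a=\log(1+x)$. Iterating the two inequalities shows that $F_K(t)e^{(K-s)a}$ and $F_K(96t)e^{4xs}$ each have expectation at most $B$. For every $s$,

$$\max\{(K-s)a,\ 4xs\}\ge K\frac{4xa}{4x+a}\ge K\Big(a-\frac{a^2}{4x}\Big)\ge K\log(1+x/2).$$

The last step uses $a^2\le x^2/(1+x)$ and $a-\log(1+x/2)\ge x/(2+2x)$.

If $g_\star(\widehat\pi)\ge96t$, then $F_K(t)\ge F_K(96t)\ge1$. Markov's inequality therefore yields

$$\mathbb P\big(g_\star(\widehat\pi)\ge96t\big)\le2B\,(1+x/2)^{-K}. \tag{10}$$

*Proof of Theorem 6.* Suppose $K\ge2$, and put $v_0=(2B)^{1/K}-1$. Integrating (10) gives

$$\mathbb E\,g_\star(\widehat\pi)\le\frac Cm\int_0^\infty\min\{1,\ 2B(1+v)^{-K}\}\,dv=\frac Cm\Big(v_0+\frac{1+v_0}{K-1}\Big).$$

Both $v_0$ and $1/(K-1)$ are at most $3(B^{1/K}-1)$. The result follows from $m\ge N/(2K)$.

For $K=1$, the weights are uniform and the expert has weight at least $1/B$. Thus $g_1(\pi)\ge g_\star(\pi)/B$. By (9), at most $392Bz/t$ candidates have both $g_\star\ge t$ and $g_1\le z$. Split the exponent in (7) into two equal parts to obtain

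$$\mathbb EF_1(t)\le e^{-mt/(4B)}\int_0^\infty\frac m4e^{-mz/4}\,\frac{392Bz}t\,dz=\frac{1568B}{mt}\,e^{-mt/(4B)}.$$

Integrating the minimum of this bound and one gives $\mathbb E\,g_\star(\widehat\pi)\le CB/N$. Finally, $B\le2(B-1)$. ∎

## E CONSTRUCTIONS ATTAINING THE LAW

### E.1 Locks that the demonstrations miss

**Lemma 12 (Lock lower bound).** *Let $M,\ell\ge1$ be integers with $M\ell\le\log_2B$ and $\ell\le H$. There is a known two-action MDP and a class of at most $B$ deterministic Markov policies on which every learner has worst-case expected loss at least*

$$c\min\Big\{1,\ \frac Mn,\ \frac{MK(2^{\ell/K}-1)}N\Big\}.$$

*Terms with $n=0$ in the denominator are omitted. The same bound holds for return gaps.*

*Proof.* Set

$$\gamma=\min\Big\{\frac1M,\ \frac1{2n},\ \frac{K(2^{\ell/K}-1)}{2^{12}N}\Big\},\qquad y=\frac{N\gamma}K,$$

so that $K\log_2(1+2^{11}y)<\ell$.

An episode starts in each context $i\le M$ with probability $\gamma$, and otherwise in a null context. The state records the context and all previous actions. Candidates are indexed by $\theta\in\{0,1\}^{M\times\ell}$. In context $i$ at step $h\le\ell$, a candidate plays $\theta_{i,h}$ if all previous actions match its bits. It plays zero in every other situation. Draw the expert's index uniformly.

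Fix a context $i$, and condition on the bits of the other contexts. With probability $(1-\gamma)^n\ge1/2$, no demonstration starts at $i$. Condition on this event as well. A labeled episode at $i$ reveals exactly the bits up to and including its first mismatch, or all bits if there is none. Given the past, the unrevealed bits remain independent and uniform.

*Progress of one deployment.* Imagine continuing a deployment indefinitely. Let $G(t)$ be the number of new bits revealed by its first $t$ episodes. To reveal more than $j$ new bits, some episode must start at $i$ and match the next $j$ unknown bits. The frozen policy's actions are independent of these bits. Conditionally on the past before the deployment,

$$\mathbb P(G(t)>j)\le t\gamma\,2^{-j},\qquad j=0,1,\dots \tag{11}$$

*Case $y\le1$.* The same argument, applied before each single episode, bounds that episode's expected progress by $2\gamma$. With probability at least one half, total progress is therefore at most

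$$4N\gamma=4Ky\le K\log_2(1+15y)<\ell.$$

*Case $y>1$.* For each deployment, define

$$\zeta=\sup_{t\ge0}\big(G(t)-\log_2y-tK/N\big)_+.$$

If $\zeta>z\ge0$, then $G(\lfloor jN/K\rfloor)>\log_2y+j-1+z$ for some integer $j\ge1$. Rounding the threshold in (11) costs a factor of two, so

$$\mathbb P(\zeta>z)\le\sum_{j\ge1}2j\,2^{-(j-1)-z}=8\cdot2^{-z}.$$

Thus each $\zeta$ has conditional mean below five. However the deployment lengths are chosen, total progress is at most $K\log_2y+K+\sum_k\zeta_k$. With probability at least one half, this is at most $K\log_2(2^{11}y)<\ell$.

*The loss.* In both cases, the last bit of context $i$ remains unknown with overall probability at least $1/4$. Let $r$ be the probability that the output reproduces the expert's actions in that context. Given observations that leave the last bit unknown, $r$ has mean at most $1/2$. The context contributes $\gamma(1-\sqrt r)\ge\gamma(1-r)/2$ to the loss. Summing over contexts gives expected loss at least $M\gamma/16$.

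For return gaps, award one exactly when all actions agree with the expert. The context then contributes $\gamma(1-r)$. ∎

### E.2 Completing the minimax statements

*Proof of Theorem 1.* The upper bound is the minimum of the trivial bound one and those of Theorems 5 and 6. For a deterministic expert, couple the two policies until their first different action. The return gap is then at most

$$\mathbb E_{\pi^\star}[1-\widehat\pi_H]\le2\,\mathbb E_{\pi^\star}\big[1-\sqrt{\widehat\pi_H}\big]=2\Delta(\widehat\pi).$$

For the lower bound, let $b=\lfloor\log_2B\rfloor$. When $n\ge1$, put $\ell_0=K\log_2(1+N/(nK))$, so that $K(2^{\ell_0/K}-1)/N=1/n$.

If $n=0$ or $\ell_0\ge b$, apply Lemma 12 with $M=1$ and $\ell=b$. Its term $1/n$ is redundant. Since $B^{1/K}-1\le3(2^{b/K}-1)$, we obtain the lower bound $c\min\{1,K(B^{1/K}-1)/N\}$.

Otherwise take $\ell=\lceil\ell_0\rceil\le b$ and $M=\lfloor b/\ell\rfloor\ge b/(2(1+\ell_0))$. The last term of Lemma 12 is now redundant, which leaves

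$$c\min\Big\{1,\frac Mn\Big\}\ge c'\min\Big\{1,\frac{\log B}{n(1+\ell_0)}\Big\}.$$

Each case bounds the claimed minimum from below, up to a constant. ∎

*Proof of Corollary 2.* Let $G=\min\{H,\log B/(1+n\varepsilon)\}$.

For the upper bound, apply Theorem 4 with $p=\pi^\star$ and $L=\sqrt\lambda$. Its estimation term is at most $\varepsilon/2$ when $\lambda_0$ is large. There are three choices of initial policy:

- Uniform actions have zero coverage profile once $\Lambda\ge2^H$.
- The uniform mixture of $\Pi$ has zero coverage profile once $\Lambda\ge B$.
- For $n\ge1$, the policy of Lemma 11 contributes at most $\varepsilon/2$ once $\log\Lambda\ge C\log B/(n\varepsilon)$.

With the best choice, $\log\Lambda\ge CG$ suffices. By (1), this requires only $O(1+G/\log\lambda)$ deployments, which is at most $N$ for large $\lambda_0$.

For the lower bound, let $c$ be the constant of Lemma 12. Fix $0<c_1<\min\{1/2,c/4\}$ and $\varepsilon_0<c$. Put $\ell=\lfloor c_1G\rfloor$. If $\ell=0$, then $G$ is bounded and the claim follows from $K\ge1$.

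Otherwise let $M=\lfloor b/\ell\rfloor$. Then $M\ell\ge\frac14\log B$ and $M\ge(1+n\varepsilon)/(4c_1)$. The first two terms in the bound of Lemma 12 therefore exceed $\varepsilon$. Loss at most $\varepsilon$ forces

$$cMK(2^{\ell/K}-1)\le\varepsilon N\le8\lambda M\ell.$$

With $z=\ell/K$, this reads $(2^z-1)/z\le8\lambda/c$. Hence $z=O(\log\lambda)$ and $K=\Omega(G/\log\lambda)$. ∎

### E.3 The version-space counterexample

*Proof of Proposition 7.* Let $R=8N$ and $M=\lfloor B/(2R^{K+1})\rfloor\ge\sqrt B$. Choose $\gamma$ with $(1-\gamma)^n=1/M$. Then $\gamma\ge\frac14\min\{1,\log B/n\}$.

The horizon is $K+1$. Each episode starts with an observed vector $X$ of $M$ independent Bernoulli($\gamma$) bits. Action zero continues. Action one leads to an absorbing failure state where all candidates agree. The return is one exactly when no failure occurs, and the expert always plays zero.

For $i\le M$ and $j\le K+1$, a policy of *index* $i$ and *level* $j$ plays one at step $j$ if $X_i=1$, and zero otherwise. Include $R^{K+2-j}$ such policies, made distinct on unreachable states. With the expert, the class has at most $2MR^{K+1}\le B$ members.

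The demonstrations retain each index independently with probability $1/M$. They retain exactly one, say $i$, with probability $(1-1/M)^{M-1}\ge1/e$. Condition on this event.

Suppose the version space consists of the expert and levels $j,\dots,K+1$ of index $i$. Level $j$ makes up at least a fraction $1-2/R$ of it. When $X_i=1$, each of the three rules therefore fails at step $j$ with probability at least $1-2/R$. Such an episode eliminates only level $j$. An episode with $X_i=0$ eliminates nothing.

With probability at least $1-2N/R=3/4$, no episode with $X_i=1$ gets past the lowest level of its deployed version space. Each deployment then removes at most one level, so level $K+1$ survives all $K$ deployments. On this event, every iterate has gap at least $\gamma(1-2/R)\ge3\gamma/4$. Its expected gap is thus at least $9\gamma/(16e)$. ∎
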